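# A SHARP NEIGHBOR THRESHOLD FOR RESIDUAL VARIANCE ESTIMATORS WITH BOUNDED WEIGHTS UNDER ROUGH DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study residual variance estimators that average quadratic forms over $K$ nearest neighborhoods, with bounded weights depending arbitrarily on the positions of the neighbors. The inputs have dimension $n\ge5$ and a density on the unit cube that is bounded above and away from zero. We show that root-$N$ inference has a sharp threshold at $K\sim\kappa_n\log N/\log\log N$, with an explicit constant $\kappa_n$. Below the threshold, and in particular for fixed $K$, every such estimator fails for some fixed continuous density and polynomial regression function. Above it, we construct an efficient estimator with valid confidence intervals, assuming regression smoothness above $n/4$ and bounded conditional eighth moments.

## 1. Introduction

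Given i.i.d. observations $\{X_i,Y_i\}_{i=1}^N$ with inputs in $\Re^n$, the residual variance

$$V=\mathrm E[(Y_1-\mathrm E[Y_1|X_1])^2]$$

is the smallest mean squared error of any predictor of the output. A popular way to estimate it is to compare each output with the outputs at neighboring inputs [7, 9, 21].

Liitiäinen, Corona and Xia [14] unified many such methods as averages of quadratic forms over $K$ nearest neighborhoods, with $K$ fixed and bounded weights determined by the neighborhood. They proved asymptotic normality and gave a consistent variance estimate. Their limit theorem is centered at the mean of the estimator, so the resulting intervals have their nominal coverage for $V$ when the bias is $o(N^{-1/2})$. Since the weights can adapt to the local geometry, one might hope to achieve this in every dimension for smooth regression functions.

We prove that this is impossible for $n\ge5$ if the input density is only assumed continuous, and we determine how far the framework must be enlarged. Suppose that the neighbors receive weights of size at most $M$, where $KM=N^{o(1)}$. For densities on the unit cube bounded above and away from zero, regression smoothness above $n/4$ and bounded conditional eighth moments, the threshold for root-$N$ inference is

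$$K\log(KM)\sim\kappa_n\log N,\qquad \kappa_n=\max_{d=1,2,\ldots}d\left(\frac12-\frac{2d}{n}\right).\tag{1}$$

Here $\kappa_n=1/2-2/n$ for $5\le n\le12$, and $\kappa_n\sim n/32$ as $n\to\infty$. We also find the exact error exponent at every positive fraction of the threshold. The lower bound extends to non-quadratic local statistics.

Earlier bias analyses concern particular statistics, such as matching estimators [1, 22] and the graph-based correlation coefficient [3]. They leave open whether other weights could cancel the bias, as happens in entropy estimation with smooth densities [4]. Our lower bound rules out such cancellation, including cancellation between different neighborhoods. It also differs from the recent work on constant variance under rough design [2, 8], where the regression function has limited smoothness. In our examples it is a polynomial with two unknown parameters.

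The closest upper bounds are those of Newey and Robins [16] and McClean et al. [15]. They obtain efficiency at smoothness above $n/4$, without smoothness of the density, by multiplying residuals fitted on disjoint data. We use the same idea, which also underlies the estimator of Evans and Jones [9]. The local fits in [15] are controlled by a matrix Chernoff bound, which gives polynomially small failure probabilities with windows of order $\log N$ points. The new feature of our construction is that it reaches (1). Holzmann and Meister [11] obtain root-$N$ rates for related functionals with fixed $K$, using least squares weights that are unbounded.

Our lower bound does not cover smooth densities, or weights that use data outside the neighborhood. We do not settle inference exactly at the threshold, and we do not consider $n\le4$.

## 2. Estimators

### 2.1. Basic Definitions and Assumptions

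Fix $n\ge5$ and let $Q=[0,1]^n$. We write $B(x,t)$ for an open Euclidean ball and $x^{(1)}$ for the first coordinate of $x$. The index of the $j$-th nearest neighbor of $X_i$ is $N[i,j]$, with $N[i,0]=i$, and

$$R_i=\|X_{N[i,K]}-X_i\|.$$

All point sets below have distinct interpoint distances almost surely. Set $\Xi_N=\{X_i\}_{i=1}^N$, $m(x)=\mathrm E[Y_1|X_1=x]$ and $r_i=Y_i-m(X_i)$. The letters $c,C$ denote positive constants independent of $N$, $K$, $M$ and the estimator.

Let $q=\lfloor n/4\rfloor$, and fix $\beta\in(n/4,q+1]$ and $L\ge2$. The model $\mathcal M$ consists of the distributions satisfying the following assumptions.

**(A1)** *$X_1$ takes values in $Q$ and has a density $p$ with $L^{-1}\le p\le L$ on $Q$.*

**(A2)** *The partial derivatives of $m$ of orders $0,\ldots,q$ are bounded by $L$. Those of order $q$ are Hölder continuous with exponent $\beta-q$ and constant $L$. Moreover, $\mathrm E[r_1^8|X_1]\le L$.*

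Neither the density nor the conditional variance is required to be continuous.

### 2.2. The Estimation Framework

The estimators of [14] have the form

$$S_N=\frac1N\sum_{i=1}^N\sum_{j,j'=0}^K W_{i,j,j'}Y_{N[i,j]}Y_{N[i,j']},\tag{2}$$

where $W_{i,j,j'}=f_{j,j'}(X_{N[i,0]},\ldots,X_{N[i,K]})$ for measurable functions $f_{j,j'}$. We allow these functions and $K\ge1$ to depend on $N$. The size of the weights is measured by a number $M\ge1$ such that

$$|W_{i,0,j}|,\ |W_{i,j,0}|\le M\quad(1\le j\le K),\qquad |W_{i,j,j'}|\le M^2\quad(0\le j,j'\le K).\tag{3}$$

These bounds hold, for instance, for a product of two residuals in which each neighbor has a regression weight of absolute value at most $M$. In [14], the weight matrices must also have trace one and zero row and column sums, and be invariant under translation and scaling. Our construction has these properties, but the lower bound does not need them.

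More generally, consider

$$S_N=\frac1N\sum_{i=1}^N h(X_{N[i,0]},Y_{N[i,0]},\ldots,X_{N[i,K]},Y_{N[i,K]})\tag{4}$$

with a measurable $h$ that may depend on $N$. For outputs $y_j\in\{-1,1\}$ there is a unique expansion

$$h(x_0,y_0,\ldots,x_K,y_K)=\sum_{I\subset\{0,\ldots,K\}}h_I(x_0,\ldots,x_K)\prod_{j\in I}y_j .$$

We write $S_N\in\mathcal E(K,M)$ if, for all inputs in $Q$ and outputs in $\{-1,1\}$,

$$|h|\le(K+1)^2M^2,\qquad |h_{\{0,j\}}|\le2M,\qquad |h_{\{j,j'\}}|\le2M^2,\tag{5}$$

where $j,j'\ge1$ and $j\ne j'$. The sequences $K=K_N$ and $M=M_N$ are subject to the following condition.

**(A3)** *$KM=N^{o(1)}$ and $K\log(KM)/\log N\to\tau\in[0,\infty)$.*

This implies $K=o(\log N)$, and hence $C^K=N^{o(1)}$. If $\tau>0$, it also implies $K\to\infty$. For bounded $M$ and $\tau>0$, the condition says that $K\sim\tau\log N/\log\log N$.

### 2.3. Examples

The class $\mathcal E(K,M)$ contains every estimator (2) satisfying (3). In particular, each estimator covered by [14] belongs to such a class with constant $K$ and $M$, so that $\tau=0$. This includes the local linear estimator of [21] in the form given in [14], and the product estimator of [9],

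$$\frac1N\sum_{i=1}^N(Y_{N[i,1]}-Y_i)(Y_{N[i,2]}-Y_i).$$

The class also contains every statistic (4) with $|h|\le M$ on binary outputs, since each $h_I$ is an average of values of $\pm h$.

### 2.4. A Lower Bound for the Bias

Define

$$\rho=\rho(\tau)=\min_{d=1,2,\ldots}\left(\frac{2d}{n}+\frac\tau d\right).\tag{6}$$

Then $\rho<1/2$ exactly when $\tau<\kappa_n$, and $\rho>1/2$ exactly when $\tau>\kappa_n$. Fix an integer $d$ attaining the minimum. For $\theta=(a,b)\in\Theta=(0,1/2)\times(0,1)$, put

$$m_\theta(x)=a(x^{(1)}-b)^d.$$

Let $P_{p,\theta}$ be the distribution under which $X_1$ has density $p$ on $Q$, $Y_1\in\{-1,1\}$ and $m=m_\theta$. Its conditional variance is $1-m_\theta^2$. Let $\mathcal D$ be the space of continuous, strictly positive probability densities on $Q$, with the supremum distance.

**Theorem 1.** *Assume (A3) with $\tau<\kappa_n$, and let $S_N\in\mathcal E(K,M)$ for each $N$.*

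*(i) For every non-empty open set $\mathcal O\subset\mathcal D\times\Theta$,*

$$\sup_{(p,\theta)\in\mathcal O}\left|\mathrm E_{p,\theta}[S_N]-V\right|\ge N^{-\rho-o(1)}.$$

*(ii) There is a dense $G_\delta$ set of pairs $(p,\theta)\in\mathcal D\times\Theta$ such that, for every $\gamma>\rho$,*

$$\liminf_{N\to\infty}P_{p,\theta}\left(|S_N-V|\le N^{-\gamma}\right)=0.$$

For the estimators of [14], we have $d=1$ and $\rho=2/n$. The distributions $P_{p,\theta}$ satisfy the assumptions of that paper. Thus, for a generic pair of a continuous density and an affine regression function $m_\theta$, any interval of length $O(N^{-1/2})$ around such an estimator has coverage for $V$ tending to zero along a subsequence.

In particular, the bias order $N^{-3/n}$ up to logarithms, discussed for the product estimator in [14, Section 2.4], requires more than continuity of the density when $n\ge5$. No other choice of bounded weights removes this requirement.

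## 3. Confidence Intervals

We now construct an estimator attaining the exponent (6). It uses polynomial reproduction of the highest degree that the neighborhood permits under the weight bound. The tuning is chosen for the asymptotic analysis and is not intended for small samples.

Assume (A3) with $\tau>0$ and set

$$s=\binom{n+q}{q},\qquad J=\lfloor K/\log K\rfloor .$$

We take $N$ large enough that $2Js<K-1$. A *stencil of degree $l$ and level $\lambda$* at $X_i$ is a vector $w\in\Re^{K-1}$ with at most $s$ non-zero entries such that $\|w\|_1\le\lambda$ and

$$\sum_{j=1}^{K-1}w_j\,\pi(X_{N[i,j]})=\pi(X_i)\tag{7}$$

for every polynomial $\pi$ of total degree at most $l$.

For $0\le l\le q$, let $\Lambda_{i,l}$ be the least positive integer $\lambda$ for which there are $2J$ such stencils with disjoint supports. Set $\Lambda_{i,l}=\infty$ if there is no such integer. Coordinate vectors are stencils of degree zero, so

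$$1=\Lambda_{i,0}\le\Lambda_{i,1}\le\cdots\le\Lambda_{i,q}.$$

Let $l_i$ be the largest $l\le q$ with $\Lambda_{i,l}\le JM$, and put $\Lambda_i=\Lambda_{i,l_i}$.

Select $2J$ disjointly supported stencils of degree $l_i$ and level $\Lambda_i$. To be definite, take the first feasible tuple of disjoint index sets of size $s$ in a fixed ordering, and on each set take the stencil of least Euclidean norm. These rules are semialgebraic in the inputs and hence measurable. Let $w_i$ be the average of the first $J$ stencils and $w_i'$ the average of the others. Both vectors satisfy

$$\|w\|_\infty\le\Lambda_i/J\le M,\qquad \|w\|_1\le KM,\qquad \|w\|_2^2\le\Lambda_i^2/J.\tag{8}$$

Define

$$\hat r_i=Y_i-\sum_{j=1}^{K-1}w_{i,j}Y_{N[i,j]},\qquad \hat r_i'=Y_i-\sum_{j=1}^{K-1}w'_{i,j}Y_{N[i,j]},$$

and

$$\hat S_N=\frac1N\sum_{i=1}^N\hat r_i\hat r_i',\qquad \hat v_N=\max\left\{0,\ \frac1N\sum_{i=1}^N\hat r_i^4-\hat S_N^2\right\}.$$

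The estimator $\hat S_N$ has the form (2) and satisfies (3). Its weight matrices have trace one because $w_i$ and $w_i'$ have disjoint supports. Equation (7) gives zero row and column sums, as well as invariance under translation and scaling.

**Theorem 2.** *Assume (A3) with $\tau>0$. Uniformly over $\mathcal M$,*

$$\mathrm E\left|\hat S_N-\frac1N\sum_{i=1}^Nr_i^2\right|\le N^{-\rho+o(1)}+o(N^{-1/2}).\tag{9}$$

*If $\tau>\kappa_n$, then for each $v_0>0$,*

$$\sqrt{N/\hat v_N}\,(\hat S_N-V)\to N(0,1)$$

*in distribution, uniformly over the members of $\mathcal M$ with $\mathrm{Var}[r_1^2]\ge v_0$.*

Above the threshold, the intervals $\hat S_N\pm z_{1-\alpha/2}\sqrt{\hat v_N/N}$, with $z_{1-\alpha/2}$ the standard normal quantile, therefore have asymptotic coverage $1-\alpha$ for $V$ on these submodels. The estimator is efficient, since $r_1^2-V$ is the nonparametric efficient influence function (see [15]). For the necessity of smoothness at least $n/4$ in the expected conditional covariance problem, see [15, 19].

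Below the threshold, the two bounds have the same exponent.

**Theorem 3.** *Assume (A3) with $0<\tau<\kappa_n$. Then*

$$\inf_{S_N\in\mathcal E(K,M)}\ \sup_{\mathcal M}\ \mathrm E|S_N-V|=N^{-\rho(\tau)+o(1)}.$$

*The same holds with the infimum restricted to estimators (2) satisfying (3).*

## 4. Auxiliary Results

### 4.1. Nearest Neighbors

By Stone's cone lemma [10, Corollary 6.1], a point of a finite set with distinct interpoint distances is among the $K$ nearest neighbors of at most $CK$ other points, where $C$ depends only on $n$. This immediately gives the following bound.

**Lemma 1.** *Give each point of a finite set a score of absolute value at most $H$, determined by the point and its $K$ ordered nearest neighbors, possibly together with their outputs. Let the scores be zero when the set has at most $K$ points. Then inserting one point changes the sum of the scores by at most $CKH$.*

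We also need a standard estimate for neighbor distances. If $Z$ is binomial or Poisson with mean $\mu$, then

$$P(Z<K)\le2^K\mathrm E[2^{-Z}]\le2^Ke^{-\mu/2}.\tag{10}$$

**Lemma 2.** *Let $p$ be a density on $Q$ bounded below by a positive constant, and let $N>K$. For $t,\alpha>0$,*

$$P(R_1>t)\le2^Ke^{-cNt^n},\qquad \mathrm E[R_1^\alpha]\le C(K/N)^{\alpha/n}.$$

*The constants depend only on $n$, $\alpha$ and the lower bound for $p$.*

*Proof.* Shrinking $Q$ towards $x\in Q$ shows that

$$\mathrm{vol}(B(x,t)\cap Q)\ge(t/\sqrt n)^n\qquad(0<t\le\sqrt n).\tag{11}$$

Apply (10), conditionally on $X_1$, to the number of other points in $B(X_1,t)$. Since $R_1\le\sqrt n$, this proves the tail bound for all $t$. Integrating the minimum of that bound and $1$ gives the moment bound. □

### 4.2. Polynomial Extrapolation

Bounding bias through the polynomial structure of expectations is a familiar technique in entropy estimation [17, 24]. Here we use it to show that a rare configuration cannot be compensated by other configurations at all nearby intensities.

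**Lemma 3.** *Let $D\ge1$, and let $\mathcal G$ be the regular grid of $(D+1)^k$ points in a closed axis-parallel cube of side $\epsilon$ contained in $[0,1]^k$. If a polynomial $\pi$ has degree at most $D$ in each variable, then the sum of the absolute values of its coefficients is at most*

$$(4e/\epsilon)^{kD}\max_{\mathcal G}|\pi|.$$

*Proof.* For $k=1$, the absolute coefficients of the $j$-th Lagrange basis polynomial sum to at most

$$\frac{2^D(D/\epsilon)^D}{j!(D-j)!}.$$

Summing over $j$ gives $(4D/\epsilon)^D/D!\le(4e/\epsilon)^D$. For general $k$, take tensor products. □

**Lemma 4.** *Let $\mu_1,\ldots,\mu_4>0$ have sum $\mu$. Suppose that $F:\{0,1,\ldots\}^4\to\Re$ satisfies $|F(k)|\le H|k|$, where $|k|=\sum_jk_j$. Put $\Psi(t)=\mathrm E[F(Z)]$, where $Z_1,\ldots,Z_4$ are independent Poisson variables with means $t_j\mu_j$. Then for $0<\epsilon<1$ and every integer $D\ge\max\{1,|k|\}$,*

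$$|F(k)|\prod_{j=1}^4\frac{\mu_j^{k_j}}{k_j!}\le\left(\frac{4e}\epsilon\right)^{4D}e^\mu\left(\max_{[1-\epsilon,1]^4}|\Psi|+H\mu\left(\frac{e\mu}D\right)^D\right).$$

*Proof.* We have

$$e^{\sum_jt_j\mu_j}\Psi(t)=\sum_kF(k)\prod_{j=1}^4\frac{(t_j\mu_j)^{k_j}}{k_j!}.$$

On $[0,1]^4$, the terms of total degree greater than $D$ contribute at most

$$H\sum_{l>D}\frac{l\mu^l}{l!}\le H\mu e^\mu\frac{\mu^D}{D!}\le H\mu e^\mu\left(\frac{e\mu}{D}\right)^D.$$

Apply Lemma 3 to the polynomial formed by the remaining terms. □

### 4.3. Existence of Stencils

We use the Brudnyi–Ganzburg inequality [6]. For a convex body $U\subset\Re^n$, a subset $U'\subset U$ of positive measure and a polynomial $\pi$ of degree at most $l$, it gives

$$\sup_U|\pi|\le\left(\frac{4n\,\mathrm{vol}(U)}{\mathrm{vol}(U')}\right)^l\sup_{U'}|\pi|.\tag{12}$$

The duality step in the next proof is the norming set argument of scattered data approximation [12, 23].

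**Lemma 5.** *Assume (A1), and put $K'=K-1-2Js-qs$. For $1\le l\le q$ and every integer $\lambda\ge1$,*

$$P(\Lambda_{1,l}>\lambda\,|\,X_1,R_1)\le C^K\lambda^{-K'/l}.\tag{13}$$

*If (A3) holds with $\tau>0$, then for large $N$, uniformly under (A1),*

$$P(\Lambda_{1,l}>JM\,|\,X_1,R_1)\le N^{-\tau/l+o(1)},\qquad \mathrm E[\Lambda_1^4]\le C.\tag{14}$$

*Proof.* Given $X_1$ and $R_1$, the first $K-1$ neighbors, listed in random order, are independent with density proportional to $p$ on $B(X_1,R_1)\cap Q$. Translate them by $-X_1$ and divide by $R_1$. By (11), the resulting points $U_1,\ldots,U_{K-1}$ have a density on $B(0,1)$ bounded by $L^2n^{n/2}$. Neither the reordering nor the change of coordinates affects the existence of stencils.

Suppose that $\Lambda_{1,l}>\lambda$, and take a maximal family of disjointly supported stencils of degree $l$ and level $\lambda$. It leaves unused a set $I$ of $K-1-2Js$ indices, and $I$ supports no further stencil.

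In fact, $I$ supports no solution of (7) with $\|w\|_1\le\lambda$. This is because (7) amounts to at most $s$ linear equations, so a solution of least $\ell^1$ norm can be chosen with at most $s$ non-zero entries.

Hence evaluation at $0$ lies outside the convex hull of the functionals $\pi\mapsto\pm\lambda\pi(U_j)$, $j\in I$. By separation, some polynomial of degree at most $l$ satisfies

$$|\pi(0)|>\lambda\max_{j\in I}|\pi(U_j)|.$$

Normalize it to have supremum norm one on $B(0,1)$. Then $|\pi(U_j)|<1/\lambda$ for $j\in I$.

The normalized polynomials have a $1/\lambda$-net of at most $(3\lambda)^s$ normalized polynomials. Some member of the net is at most $2/\lambda$ in absolute value at every $U_j$, $j\in I$. For a fixed member, (12) bounds the volume of the corresponding sublevel set by $C\lambda^{-1/l}$. A union bound over $I$ and the net gives the probability bound

$$2^K(3\lambda)^s\left(C\lambda^{-1/l}\right)^{K-1-2Js},$$

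which implies (13).

Under (A3) with $\tau>0$, we have $K'\sim K\to\infty$ and $\log\lfloor JM\rfloor\sim\log(KM)$. Taking $\lambda=\lfloor JM\rfloor$ proves the first part of (14). For large $N$ and all $\lambda$ above a fixed constant, (13) also gives

$$P(\Lambda_{1,q}>\lambda)\le\lambda^{-K/(4q)}\le\lambda^{-5}.$$

Since $\Lambda_1\le\Lambda_{1,q}$, the second part follows. □

## 5. Proofs

### 5.1. Proof of Theorem 1

We exhibit a configuration in which an isolated point has all its neighbors close to a hyperplane, so that the allowed weights cannot extrapolate to it. Lemma 4 converts the resulting error into a bias under a small local change of the density. We then add up such changes over many sites.

Choose $p_0\in\mathcal D$, a closed axis-parallel square $\Theta_0\subset\Theta$ and $\epsilon>0$ with $2\epsilon\|p_0\|_\infty<\min p_0$, such that

$$\{p\in\mathcal D:\|p-p_0\|_\infty\le2\epsilon\|p_0\|_\infty\}\times\Theta_0\subset\mathcal O.$$

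Constants may depend on these choices and on $d$. Throughout, $N$ is large.

**Step 1: reduction to a Poisson functional of finite range.** Set $\ell=(N^{-1}\log^2N)^{1/n}$. Let $\mathcal X\subset Q$ be finite and $x=x_0\in\mathcal X$. If $x$ has $K$ nearest neighbors $x_1,\ldots,x_K$, all within distance $\ell$, define

$$\xi_\theta(x,\mathcal X)=\sum_Ih_I(x_0,\ldots,x_K)\prod_{j\in I}m_\theta(x_j)-1+m_\theta(x)^2.\tag{15}$$

Otherwise set $\xi_\theta(x,\mathcal X)=0$.

The expression (15) is the conditional mean of $h$ minus the conditional variance at $x$. Thus $|\xi_\theta|\le CK^2M^2$ by (5). By Lemma 1, inserting a point changes

$$G_\theta(\mathcal X)=\sum_{x\in\mathcal X}\xi_\theta(x,\mathcal X)$$

by at most $CK^3M^2=N^{o(1)}$. Also, $G_\theta$ is a polynomial of degree at most $d(K+1)$ in each of $a$ and $b$.

For bounded $f\ge0$, let $\mathcal P_f$ be a Poisson process on $Q$ with intensity $Nf$, and put $\Gamma_\theta(f)=\mathrm E[G_\theta(\mathcal P_f)]$. Uniformly over $\theta$ and bounded probability densities $p\ge p_0/2$,

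$$\left|N(\mathrm E_{p,\theta}[S_N]-V)-\Gamma_\theta(p)\right|\le N^{1/2+o(1)}.\tag{16}$$

Indeed, the truncation at $\ell$ contributes at most $CNK^2M^2P(R_1>\ell)=o(1)$ by Lemma 2. We can then realize $\mathcal P_p$ as $\{X_1,\ldots,X_{N'}\}$, with $N'$ an independent Poisson variable of mean $N$. The insertion bound and $\mathrm E|N'-N|\le\sqrt N$ give (16).

The Mecke formula [13, Theorem 4.1] gives

$$\Gamma_\theta(f)=N\int_Q\mathrm E[\xi_\theta(x,\mathcal P_f\cup\{x\})]\,f(x)\,dx.$$

The integrand depends only on the values of $f$ within distance $\ell$ of $x$. Consequently, if bounded functions $g_j\ge-p_0$ have supports at mutual distances greater than $2\ell$, then

$$\Gamma_\theta\Big(p_0+\sum_jg_j\Big)-\Gamma_\theta(p_0)=\sum_j\big(\Gamma_\theta(p_0+g_j)-\Gamma_\theta(p_0)\big).\tag{17}$$

**Step 2: the sites.** By (A3), we can choose $T=T_N$ such that

$$K+\log M+\log\log N=o(T),\qquad T=o(\log N).\tag{18}$$

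Put

$$\delta=(T/N)^{1/n},\qquad \eta=\tfrac1{10}(KM)^{-1/d}.$$

Let $\mathcal Z$ be a grid of spacing $3\ell$ in $[1/2,3/4]^n$ with $c\ell^{-n}\le|\mathcal Z|\le C\ell^{-n}$. Since $\delta=o(\ell)$, the balls $B(z,30\delta)$, $z\in\mathcal Z$, lie in $Q$ at mutual distances greater than $2\ell$. All estimates below are uniform in $z$.

Let $e_1$ be the first coordinate vector. Partition $B(z,30\delta)$ into the thin set

$$A_1=\{x\in B(z,\delta):|x^{(1)}-z^{(1)}|\le\eta\delta\},$$

two balls

$$A_2\subset B(z+9\delta e_1,\delta),\qquad A_3\subset B(z+5\delta e_1,\delta),$$

and the remainder $A_4$. To define $A_2$ and $A_3$, start from the two balls of radius $\delta$ and shrink the one with larger $p_0$-mass until the masses agree. The numbers $\mu_j=N\int_{A_j}p_0$ then satisfy

$$\mu_1\ge c\eta T,\qquad \mu_2=\mu_3\ge cT,\qquad \mu=\sum_j\mu_j\le CT.\tag{19}$$

For $k\in\{0,1,\ldots\}^4$, form $\mathcal X_k$ as follows. Take the points of $\mathcal P_{p_0}$ outside $B(z,30\delta)$, and for each $j$ add $k_j$ independent points with density proportional to $p_0$ on $A_j$. A prime on a four-component vector will denote the exchange of its second and third components. Define

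$$F_{z,\theta}(k)=\mathrm E[G_\theta(\mathcal X_k)]-\mathrm E[G_\theta(\mathcal X_{k'})].$$

The insertion bound gives $|F_{z,\theta}(k)|\le CK^3M^2|k|$.

**Step 3: the error at an isolated point.** Let $k^*=(K+1,1,0,0)$. We claim that, for $b=z^{(1)}$,

$$\text{the coefficient of }a^2\text{ in }F_{z,(a,b)}(k^*)\text{ is at least }\delta^{2d}.\tag{20}$$

Write $\phi(x)=(x^{(1)}-z^{(1)})^d$. The coefficient of $a^2$ in (15) is

$$\zeta(x,\mathcal X)=\phi(x)^2+\sum_{0\le j<j'\le K}h_{\{j,j'\}}(x_0,\ldots,x_K)\,\phi(x_j)\phi(x_{j'}).$$

We set $\zeta=0$ when the score is truncated. Take $\mathcal X=\mathcal X_{(K+1,0,0,0)}$ and insert a point $x\in A_2\cup A_3$. The change in the sum of the scores $\zeta$ has three parts.

*The inserted point.* The points in $A_1$ are within $11\delta<\ell$ of $x$, while the points outside $B(z,30\delta)$ are at distance at least $20\delta$. So all $K$ neighbors of $x$ lie in $A_1$, where $|\phi|\le(\eta\delta)^d$. Since $|\phi(x)|\le(10\delta)^d$, the bounds (5) yield

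$$|\zeta(x,\mathcal X\cup\{x\})-\phi(x)^2|\le\left(2KM\,10^d\eta^d+K^2M^2\eta^{2d}\right)\delta^{2d}\le3\delta^{2d}.$$

*The points in $A_1$.* Each has $K$ other points within distance $2\delta$, and its distance from $x$ is at least $3\delta$. Their scores do not change.

*The outside points.* The score of a point $y\notin B(z,30\delta)$ can change only if $\|y-x\|\le\ell$ and $x$ becomes one of its $K$ nearest neighbors. In that case $B(y,20\delta)$ contains fewer than $K$ other points of $\mathcal X$. This ball lies in $Q$, and at least half of it lies outside $B(z,30\delta)$. By the Mecke formula and (10), the expected number of such $y$ is at most $CN\ell^n2^Ke^{-cT}$.

All points entering an untruncated score of such a $y$ lie within $3\ell$ of $z$. Its score therefore changes by at most $CK^2M^2\ell^{2d}$. Using $\ell/\delta\le(\log N)^{2/n}$ and (18), the expected total absolute change is at most

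$$C(\log N)^{2+4d/n}K^2M^22^Ke^{-cT}\delta^{2d}=o(\delta^{2d}).$$

Finally, $\phi^2\ge(8\delta)^{2d}$ on $A_2$ and $\phi^2\le(6\delta)^{2d}$ on $A_3$. Averaging over the inserted point in each set and subtracting shows that the coefficient in (20) is at least

$$(8^{2d}-6^{2d}-6-o(1))\,\delta^{2d}.$$

Since $8^{2d}-6^{2d}\ge28$, the claim follows.

**Step 4: extrapolation.** Because $z^{(1)}\in[0,1]$, the claim (20) implies that the absolute coefficients of the polynomial $\theta\mapsto F_{z,\theta}(k^*)$ sum to at least $\delta^{2d}$. Apply Lemma 3 on $\Theta_0$ with degree $d(K+1)$. It gives a grid point $\theta$ with

$$|F_{z,\theta}(k^*)|\ge e^{-CK}\delta^{2d}.\tag{21}$$

The grid has at most $CK^2$ points and does not depend on $z$. Hence a single $\theta\in\Theta_0$ satisfies (21) for all $z$ in a subset $\mathcal Z_0\subset\mathcal Z$ with $|\mathcal Z_0|\ge N^{1-o(1)}$. Fix this $\theta$.

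For $z\in\mathcal Z_0$, we use (19), $T\ge K+1$ and (A3) to obtain

$$|F_{z,\theta}(k^*)|\,\frac{\mu_1^{K+1}\mu_2}{(K+1)!}\ge e^{-CK}\delta^{2d}(c\eta)^{K+1}\ge N^{-2d/n-\tau/d-o(1)}=N^{-\rho-o(1)}.$$

Let $\Psi_z$ be the function of Lemma 4 associated with $F_{z,\theta}$. Apply that lemma with $D=\lceil\nu\log N\rceil$ for a fixed $\nu>0$, noting that $D\ge K+2$ for large $N$. Since $\mu=o(\log N)$, we have $e^\mu=N^{o(1)}$, and $(e\mu/D)^D$ decays faster than every power of $N$. Thus

$$\max_{[1-\epsilon,1]^4}|\Psi_z|\ge N^{-\rho-4\nu\log(4e/\epsilon)-o(1)}.$$

As $\nu$ is arbitrary,

$$\min_{z\in\mathcal Z_0}\ \max_{[1-\epsilon,1]^4}|\Psi_z|\ge N^{-\rho-o(1)}.\tag{22}$$

**Step 5: construction of the density.** For $t\in[1-\epsilon,1]^4$, put

$$g_{z,t}=\sum_{j=1}^4(t_j-1)\,p_0\mathbf 1_{A_j}.$$

Conditioning on the four Poisson counts and using $\mu_2=\mu_3$, we find

$$\Psi_z(t)=\Gamma_\theta(p_0+g_{z,t})-\Gamma_\theta(p_0+g_{z,t'}),\qquad \int g_{z,t}=\int g_{z,t'}.$$

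In particular, $\Psi_z(t')=-\Psi_z(t)$. We may therefore choose $t_z$ with $\Psi_z(t_z)=\max|\Psi_z|$. Set

$$p_+=p_0+g_0+\sum_{z\in\mathcal Z_0}g_{z,t_z},\qquad p_-=p_0+g_0+\sum_{z\in\mathcal Z_0}g_{z,t_z'},$$

where $g_0$ is the multiple of the indicator of $[0,1/4]^n$ that makes both functions integrate to one. We have $0\le g_0\le C(\delta/\ell)^n\to0$. Hence $p_\pm\ge p_0/2$ and $\|p_\pm-p_0\|_\infty\le\epsilon\|p_0\|_\infty$.

By (17) and (22),

$$\Gamma_\theta(p_+)-\Gamma_\theta(p_-)=\sum_{z\in\mathcal Z_0}\Psi_z(t_z)\ge N^{1-\rho-o(1)}.$$

Since $\rho<1/2$, (16) shows that one of $p_\pm$ gives an absolute bias of at least $N^{-\rho-o(1)}$.

It remains to make this density continuous. Approximate its difference from $p_0$ in $L^1$ by continuous functions $g$ with $\|g\|_\infty\le\epsilon\|p_0\|_\infty$, and put $p=p_0+g-\int g$. Then $(p,\theta)\in\mathcal O$. For fixed $N$, the bias is continuous in the density for the $L^1$ distance, because $S_N$ is bounded. A sufficiently close approximation retains half of the bias, which proves (i).

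**Step 6: a single distribution.** The bias is continuous on $\mathcal D\times\Theta$ for each $N$. By (i), the sets

$$\mathcal O_k=\bigcup_{N\ge k}\left\{(p,\theta):|\mathrm E_{p,\theta}[S_N]-V|>N^{-\rho-1/k}\right\}$$

are open and dense. The space $\mathcal D\times\Theta$ is an open subset of a complete metric space, so Baire's theorem [20] shows that $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. Each of its members has absolute bias at least $N^{-\rho-o(1)}$ along a subsequence.

By Lemma 1, replacing one observation changes $S_N$ by at most $CK^3M^2/N$. The Efron–Stein inequality [5] then gives

$$\mathrm{Var}[S_N]\le CK^6M^4/N=N^{-1+o(1)}.$$

Along the subsequence, the bias dominates both the standard deviation and $N^{-\gamma}$, for any $\gamma>\rho$. Chebyshev's inequality proves (ii). □

### 5.2. Proof of Theorems 2 and 3

All estimates in this section are uniform over $\mathcal M$. Define

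$$\Delta_i=m(X_i)-\sum_{j=1}^{K-1}w_{i,j}\,m(X_{N[i,j]}),$$

and define $\Delta_i'$ in the same way from $w_i'$. Taylor's formula, (7) and (8) bound both $|\Delta_i|$ and $|\Delta_i'|$ by $CKMR_i^\beta$ if $l_i=q$, and by $CKMR_i^l$ if $l_i=l-1<q$. The latter case requires $\Lambda_{i,l}>JM$. Lemmas 2 and 5 therefore give

$$\begin{aligned}\mathrm E[\Delta_1^2+(\Delta_1')^2]&\le C(KM)^2\left(\mathrm E[R_1^{2\beta}]+\sum_{l=1}^qN^{-\tau/l+o(1)}\mathrm E[R_1^{2l}]\right)\\&\le N^{-2\beta/n+o(1)}+N^{-\rho+o(1)}.\end{aligned}\tag{23}$$

In every case $|\Delta_1|\le CKMR_1$, so we also have $\mathrm E[\Delta_1^4]\to0$.

Let $\mathbf A$ be the $N\times N$ matrix with entries $\mathbf A_{i,N[i,j]}=w_{i,j}$ for $1\le j<K$ and zeros elsewhere. Define $\mathbf A'$ in the same way from $w_i'$, and set

$$\mathbf B=\mathbf A^T\mathbf A'-\mathbf A^T-\mathbf A'.$$

In vector notation,

$$N\hat S_N-\sum_{i=1}^Nr_i^2=r^T\mathbf Br+\Delta^T(\mathrm{Id}-\mathbf A')r+(\Delta')^T(\mathrm{Id}-\mathbf A)r+\Delta^T\Delta'.\tag{24}$$

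The matrix $\mathbf B$ has zero diagonal, because $w_i$ and $w_i'$ have disjoint supports and neither uses the observation $i$. Given $\Xi_N$, the residuals are independent and centered, with bounded variances. Writing $\|\cdot\|_F$ for the Frobenius norm, we get

$$\mathrm E[(r^T\mathbf Br)^2|\Xi_N]\le C\|\mathbf B\|_F^2.$$

By (8), both $\|\mathbf A\|_F^2$ and $\|\mathbf A'\|_F^2$ are at most $\sum_i\Lambda_i^2/J$. By Stone's lemma, each column of either matrix has at most $CK$ non-zero entries. Applying the Cauchy–Schwarz inequality to each entry of the product gives

$$\|\mathbf A^T\mathbf A'\|_F^2\le CK\sum_{i=1}^N\|w_i\|_2^2\|w_i'\|_2^2\le\frac{CK}{J^2}\sum_{i=1}^N\Lambda_i^4.$$

Together with (14), this yields

$$\mathrm E[(r^T\mathbf Br)^2]\le CNK/J^2=o(N).$$

The absolute row and column sums of $\mathbf A$ and $\mathbf A'$ are at most $CKM$, and hence so are their operator norms. By (23), each of the two terms of (24) that are linear in $r$ has second moment at most

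$$C(KM)^2N\,\mathrm E[\Delta_1^2+(\Delta_1')^2]=o(N).$$

The last term satisfies $\mathrm E|\Delta^T\Delta'|\le N\,\mathrm E[\Delta_1^2+(\Delta_1')^2]$. Dividing (24) by $N$ and using (23) and $2\beta/n>1/2$ proves (9).

For the variance estimate, conditional independence and (A2) give

$$\mathrm E[(\hat r_1-r_1)^4]\le C\,\mathrm E[\Delta_1^4+\|w_1\|_2^4]\le o(1)+C/J^2\to0.$$

Hölder's inequality then implies $\mathrm E|\hat r_1^4-r_1^4|\to0$. Since $\mathrm E[r_1^8]\le L$, the averages of $r_i^2$ and of $r_i^4$ converge to their means in probability, uniformly over $\mathcal M$. With (9), it follows that $\hat v_N-\mathrm{Var}[r_1^2]\to0$ uniformly in probability.

If $\tau>\kappa_n$, then $\rho>1/2$, so the right side of (9) is $o(N^{-1/2})$. The Berry–Esseen theorem for the variables $r_i^2$ and Slutsky's lemma give the stated normal limit, uniformly when $\mathrm{Var}[r_1^2]\ge v_0$. This proves Theorem 2.

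For Theorem 3 we have $\rho<1/2$. The upper bound follows from (9), since the average of the $r_i^2$ has standard deviation $O(N^{-1/2})$. For the lower bound, choose $a_0>0$ small enough that $m_\theta$ satisfies the derivative bounds in (A2) whenever $a<a_0$, and that $(1+a_0)^8\le2$. Then $P_{p,\theta}\in\mathcal M$ throughout the open set

$$\mathcal O=\{(p,\theta)\in\mathcal D\times\Theta:\|p-1\|_\infty<1/2,\ a<a_0\}.$$

Since $\mathrm E|S_N-V|\ge|\mathrm E[S_N]-V|$, Theorem 1(i) gives the lower bound for every sequence of estimators, and hence for the infimum. Finally, $\hat S_N$ satisfies (2) and (3), so both bounds also hold for that subclass. □
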